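# The Minimax Risk of Fine-Tuning on Verified Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheen and Zhou (2026) computed the risk of least squares on self-generated regression data that pass an accuracy check. We determine how far any other estimator can improve on their rates when the verification threshold is at most the typical response error. The least squares risk has a bias floor and a term of order $1/m$ in the number $m$ of generated samples. The minimax risk has no such floor and is of order $1/m^2$. We give its dependence on every parameter of the model and attain it in polynomial time. Injected generation noise is indispensable, with critical scale $d/(m\sqrt n)$ for dimension $d$ and pre-training size $n$. Below this scale, no estimator improves appreciably on the pre-trained one. We also find the optimal risk of iterative fine-tuning over all update rules and noise schedules, and show that two generations attain it. The main tool is an information inequality in which the Hessian of a logarithmic barrier replaces the Fisher information.

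**Keywords:** Synthetic data, Verification, Minimax lower bound, Nonregular estimation, Logarithmic barrier.

## 1 Introduction

A model trained on its own outputs receives new information only from the verifier that screens them. Fitting the accepted outputs as if they were real data is one way to use this information. To separate the limits of this practice from the limits of verification, one needs lower bounds that hold for every estimator.

We work in the framework of Sheen and Zhou (2026). A linear model in dimension $d$ is pre-trained on $n$ samples and generates $m$ responses with injected noise of scale $\tilde\sigma$. A verifier accepts the responses whose error is at most $\delta$, and $s$ coordinates are refitted. They show that least squares on the accepted samples has excess risk of order
$$
\frac sn\left\{\Big(\frac{d-s}{n\tilde\sigma^2+d-s}\Big)^2+\min\big(1,(\delta/\tilde\sigma)^4\big)\right\}
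$$
plus a variance term proportional to $1/m$. Their lower bounds concern this estimator alone.

This leaves three questions. What is the smallest risk that the same data permit? How much injected noise is needed? Can further generations, with arbitrary updates, do better? The following statement answers the first two.

**Theorem 1.1 (Informal Minimax Rate).** *Let $\tau^2=\tilde\sigma^2+d/n$ and $p=\delta/\tau$, and suppose that $\delta\lesssim\tau$. If $mp\ll d$ or $\tilde\sigma\ll d/(m\sqrt n)$, the minimax excess risk stays at the pre-training order $s/n$. If both inequalities are reversed, it is of order*
$$
\Psi:=\min\left\{\frac sn,\ \frac{sd\,\tau^2}{m^2}\left(1+\frac1{n(\tilde\sigma^2+\delta^2)}\right)\right\}.
$$

The formal results in Section 3 require logarithmic margins in the reversed inequalities, and $d\gtrsim\log m$ when $\tilde\sigma\ll\delta$.

The verifier's decisions reveal three features of the pre-training error at different speeds. Its direction accounts for the rate $sd\tau^2/m^2$. Its length accounts for the second factor in $\Psi$. Its sign is invisible without injected noise, and becomes visible once the noise changes about $\sqrt d$ of the decisions.

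### 1.1 Contributions

- **Minimax rates.** We prove matching nonasymptotic bounds for partial and full fine-tuning, with no logarithmic factor in the rate.
- **The critical generation noise.** Least squares needs $\tilde\sigma\gg\delta$ to improve the pre-training rate. The scale that matters for the best estimator is $d/(m\sqrt n)$, which vanishes as $m$ grows.
- **Iterative fine-tuning.** With $M$ verifier calls in total, no sequence of linear generators with Gaussian noise has risk below order $\min(d/n,\,d^2\delta^2/M^2)$. Two generations reach this order.
- **An information inequality.** The covariance of a Gaussian restricted to a polyhedron dominates the mean inverse of a regularized barrier Hessian. To our knowledge this inequality is new.

### 1.2 Related Work

**Verification.** Feng et al. (2025) study verified synthetic labels in classification. Yi et al. (2026) study verified least squares retraining with an orthogonal design. The closest work is Sheen and Zhou (2026), whose model, loss and regimes we keep. These papers evaluate specified training rules.

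**Noiseless threshold data.** Errors of order $d/m$ are classical for learning halfspaces (Long, 1995). Barbier et al. (2019) compute Bayes errors for generalized linear models, including the symmetric door model that underlies our problem, when $m/d$ and the link function are fixed. The exponent of $m$ is therefore to be expected. In that limit, however, the second factor in $\Psi$ tends to one, and the critical noise is a vanishing fraction of the signal. Both effects lie below the resolution of those results.

**Estimators.** Our estimator combines known devices. The anchored linear program comes from phase retrieval (Bahmani and Romberg, 2017; Goldstein and Studer, 2018). We analyze it through nearly active constraints, as Yi and Neykov (2021) do for the Chebyshev estimator. Knudson et al. (2016) recover a norm from one-bit data by dithering or by inverting an empirical frequency. We use both ideas, the second with a control variate. Chen and Mazumdar (2026) use sample splitting to debias a norm estimate in logistic regression.

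**Information inequalities.** Our lower bounds adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Takatsu and Kuchibhotla (2024) give other extensions to irregular models. The matrix estimate in our proof is the strong self-concordance of the logarithmic barrier (Laddha et al., 2020, Lemma 5.1), which was introduced for sampling.

### 1.3 Organization

Section 2 defines the problem and Section 3 states the results for one generation. Section 4 outlines their proofs. Section 5 treats iterative fine-tuning, and Section 6 concludes. Complete proofs are in the appendices.

### 1.4 Notation

We write $r=\sqrt{d/n}$ and $\nu=m\sqrt n\,\tilde\sigma/d$, and keep $\tau,p,\Psi$ from Theorem 1.1. The functions $\phi,\Phi$ are the standard normal density and distribution function, and $\mathbb E[Y;G]=\mathbb E[Y\mathbf 1_G]$. Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on Assumption 2.1 and on a fixed number $A\ge1$. Further dependence is shown by a subscript.

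## 2 Problem Setting

### 2.1 Pre-Training Data

We observe $Y_{\rm pre}=X_{\rm pre}\beta^*+\varepsilon_{\rm pre}$ with $\varepsilon_{\rm pre}\sim\mathcal N(0,I_n)$, and $\hat\beta^{\rm pre}$ is the least squares estimator. We condition on $X_{\rm pre}$ throughout. Downstream covariates follow $\mathcal N(0,\Sigma_1)$.

**Assumption 2.1 (Covariance regularity).** The eigenvalues of $V:=\Sigma_1^{1/2}(X_{\rm pre}^\top X_{\rm pre})^{-1}\Sigma_1^{1/2}$ lie in $[c_0/n,C_0/n]$.

For the well conditioned Gaussian design of Sheen and Zhou (2026) with $n\ge Cd$, this holds with probability at least $1-2e^{-cn}$.

### 2.2 Verified Synthetic Data

Fix $\delta>0$ and $\tilde\sigma\geq0$. For $j\le m$, draw independent $\tilde x_j\sim\mathcal N(0,\Sigma_1)$ and $g_j\sim\mathcal N(0,1)$, and set
$$
\tilde y_j=\tilde x_j^\top\hat\beta^{\rm pre}+\tilde\sigma g_j,\qquad
\mathbb I_j=\mathbf 1\{|\tilde y_j-\tilde x_j^\top\beta^*|\le\delta\}.
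$$

### 2.3 Minimax Risk

Fix an active set $S$ of size $s\geq1$. An estimator $\hat\beta$ may use the pre-training data, all triples $(\tilde x_j,g_j,\mathbb I_j)$, and the values of $\Sigma_1,\delta,\tilde\sigma$. It must satisfy $\hat\beta_{-S}=\hat\beta^{\rm pre}_{-S}$. Let $\beta_S^{\rm corr}$ minimize the downstream prediction risk under this constraint. The minimax excess risk is
$$
R^*:=\inf_{\hat\beta}\ \sup_{\beta^*\in\mathbb R^d}\ \mathbb E\|\hat\beta_S-\beta_S^{\rm corr}\|^2_{\Sigma_{1,SS}}.
$$
The expectation is the excess risk of Sheen and Zhou, averaged over the synthetic covariates.

## 3 Main Results

### 3.1 Reduction to a Bayes Risk

Let $\theta=\Sigma_1^{1/2}(\beta^*-\hat\beta^{\rm pre})$ and $x_j=\Sigma_1^{-1/2}\tilde x_j$. Then
$$
\theta\sim\mathcal N(0,V),\qquad x_j\sim\mathcal N(0,I_d),\qquad
\mathbb I_j=\mathbf 1\{|\tilde\sigma g_j-x_j^\top\theta|\le\delta\}.
$$
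Let $\Pi$ be the orthogonal projection onto $\Sigma_1^{1/2}\mathbb R^S$. With $\hat\theta=\Sigma_1^{1/2}(\hat\beta-\hat\beta^{\rm pre})$, the loss equals $\|\hat\theta-\Pi\theta\|^2$. The pre-trained estimator has excess risk $R^{\rm pre}=\operatorname{tr}(\Pi V)\asymp s/n$.

**Proposition 3.1 (Reduction).** $R^*=\mathbb E\operatorname{tr}\big(\Pi\operatorname{Cov}(\theta\mid(x_j,g_j,\mathbb I_j)_{j\le m})\big)$.

### 3.2 Lower Bounds for Every Estimator

**Theorem 3.2 (Minimax Lower Bound).** *For all $m,\delta,\tilde\sigma$ and $1\le s\le d$:*

*(a) $R^*\gtrsim s\min(1/n,\ d\tau^2/m^2)$.*

*(b) If $mp\ge d$, then $R^*\gtrsim\Psi$.*

*(c) If $mp\le cd$, then $R^*\gtrsim s/n$.*

By part (c), an improved rate requires order $d$ accepted samples even if only one coordinate is updated.

### 3.3 Regimes I–III: Threshold Below the Generation Noise

**Theorem 3.3 (Minimax Rate in Regimes I–III).** *If $\delta\le A\tilde\sigma$ and $mp\ge C(d+\log^2m)$, then $R^*\asymp\Psi$. The rate is attained in polynomial time.*

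The condition $\delta\le A\tilde\sigma$ covers Regimes II and III of Sheen and Zhou, and the part of Regime I in which least squares improves on the pre-training rate.

### 3.4 Regime IV: Low Generation Noise

Here least squares stays at order $s/n$. Whether another estimator can do better depends on $\nu$, the ratio of $\tilde\sigma$ to $d/(m\sqrt n)$.

**Theorem 3.4 (Below the Critical Noise).** *For each $\eta>0$ there is $c_\eta>0$ such that, if $m\ge d$ and $\nu\le c_\eta$, then $R^*\ge(1-\eta)R^{\rm pre}$ for every $\delta$.*

**Theorem 3.5 (Above the Critical Noise).** *If $\tilde\sigma\le\delta\le Ar$ and $mp\ge Cd$, then*
$$
\Psi\ \lesssim\ R^*\ \lesssim\ \Psi+\frac sn\big(e^{-c\nu^2}+e^{-d}\big).
$$
*The upper bound is attained in polynomial time. In particular, $R^*\asymp\Psi$ when $\min(\nu^2,d)\ge C\log(e+m/d)$.*

Thus, in Regime IV with $d\to\infty$ and $mp/d\to\infty$, the ratio $R^*/R^{\rm pre}$ tends to one if $\nu\to0$ and to zero if $\nu\to\infty$.

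### 3.5 Comparison Across Regimes

The table compares the rates for $s=d$, each under its own sample condition.

| Regime | Least squares (Sheen and Zhou) | Minimax |
|---|---|---|
| I with $\delta\lesssim\tilde\sigma$, and II | $\frac dn(\frac\delta{\tilde\sigma})^4+\frac{d\delta\tilde\sigma}m$ | $\min(\frac dn,\frac{d^2\tilde\sigma^2}{m^2})$ |
| III | $\frac dn(\frac\delta{\tilde\sigma})^4+\frac{d\delta r}m(1+\frac1{n\tilde\sigma^2})$ | $\frac{d^3}{nm^2}(1+\frac1{n\tilde\sigma^2})$ |
| IV, $\min(\nu^2,d)\gg\log m$ | $\frac dn$ | $\frac{d^3}{nm^2}(1+\frac1{n\delta^2})$ |
| IV, $\nu\ll1$ | $\frac dn$ | $\frac dn$ |

Sheen and Zhou describe three effects: a U-shaped dependence on $\delta$, a benefit from injected noise, and a difference between partial and full fine-tuning. The first and third belong to least squares. Indeed, $\Psi$ never improves when $\delta$ is reduced, and $\Psi/s$ does not depend on $s$.

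The second effect holds for the best estimator as well. Some noise is always needed. Moreover, for $\delta\ll n^{-1/2}$, the rate $\Psi$ improves with $\tilde\sigma$ up to $n^{-1/2}$, is flat up to $\sqrt{d/n}$, and then deteriorates.

## 4 Proof Sketch of the Main Results

**Step 1: An information inequality.** Suppose that the verifier also reports whether each rejected response was too high or too low. The posterior of $\theta$ is then a Gaussian restricted to a polyhedron. The likelihood is discontinuous and has no Fisher information, so we use the following substitute.

**Theorem 4.1 (Barrier Information Inequality).** *Let $q_i(\theta)=x_i^\top\theta-b_i$ be finitely many affine functions such that $K=\{\theta:q_i(\theta)>0\text{ for all }i\}$ is nonempty. If $\theta$ follows $\mathcal N(\mu,\Lambda^{-1})$ conditioned on $K$, then*
$$
\operatorname{Cov}(\theta)\succeq\mathbb E\,H(\theta)^{-1},\qquad
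H(\theta):=\Lambda+4\sum_i\frac{x_ix_i^\top}{q_i(\theta)^2}.
$$

The inverse is taken before the expectation. This matters because $\mathbb EH$ is infinite whenever $K$ has a facet.

**Step 2: Direction.** The $cd$ hyperplanes nearest to $\theta$ dominate $H$. A small move in the other coordinates cancels their effect on any given direction. The remaining hyperplanes contribute order $m^2/(d\tau^2)$, which gives Theorem 3.2(a).

**Step 3: Length and sign.** We add an artificial parameter that moves all the hyperplanes and apply Theorem 4.1 in dimension $d+1$. If its posterior variance is close to its prior variance, the move is undetectable in total variation. Dilating the hyperplanes gives Theorem 3.2(b). Switching off the noise gives Theorem 3.4.

**Step 4: Upper bounds.** In the coordinates $(x_j,g_j)$, the accepted samples fill a symmetric slab in $\mathbb R^{d+1}$. A linear program estimates its normal to accuracy $d/m$, and a corrected acceptance frequency estimates its width to accuracy $\sqrt d/m$. By rotation invariance, each coordinate of the normal has error of order $\sqrt d/m$. This matches all three lower bounds.

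## 5 Iterative Full Fine-Tuning with Verification

Let $s=d$, and allow $M$ verifier calls in total. Before call $j$, the learner chooses a generator $\beta_j\in\mathbb R^d$ and a noise scale $\sigma_j\ge\sigma_0$ from all earlier data, where $\sigma_0\ge0$ is given. A fresh covariate is drawn and $\tilde y_j=\tilde x_j^\top\beta_j+\sigma_jg_j$ is verified. Let $R_M^*$ be the minimax excess risk over all such strategies and final estimators, and put $\sigma_*=\max(\delta,\sigma_0)$.

**Theorem 5.1 (Iterative Upper Bound).** *If $M\delta/\sqrt{\sigma_*^2+r^2}\ge C(d+\log^2M)$, then a polynomial time strategy with at most two generations has risk at most $C\min(d/n,\ d^2\sigma_*^2/M^2)$.*

**Theorem 5.2 (Iterative Lower Bound).** *For every $M$, we have $R^*_M\gtrsim\min(d/n,\ d^2\sigma_*^2/M^2)$.*

For $T$ generations of size $m$ at fixed noise $\tilde\sigma$, Sheen and Zhou prove geometric contraction down to order $d\delta\tilde\sigma/m$. In their setting, $\tilde\sigma\gtrsim\max(\delta,r)$. The optimal order is then $\min(d/n,(d\tilde\sigma/(mT))^2)$, and one generation of size $mT$ attains it by Theorem 3.3.

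## 6 Conclusion

Verified synthetic data carry much more information than least squares extracts, provided that order $d$ samples are accepted and the injected noise exceeds $d/(m\sqrt n)$. Our bounds determine this information up to constants.

The upper bounds use an exact verifier and a known Gaussian covariate law. We have not determined the one-generation rate for $\delta\gg\tau$, where rejections are rare, or the exact size of the exponential terms in Theorem 3.5.

# Appendix

Appendix A collects standard facts and proves the reduction. Appendix B develops the barrier method. Appendices C and D prove the lower and upper bounds, and Appendix E proves the iterative results.

## A Probability Tools and the Reduction

Gaussian tail and density bounds give, for $k\ge d$ and $t>0$,
$$
\mathbb P(\|\theta\|^2>Ck/n)\le e^{-10k},\qquad \mathbb P(\|\theta\|\le tr)\le(Ct)^d. \tag{1}
$$
We also use the following facts.

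- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If $h$ is log-concave and $h\phi$ is a density on $\mathbb R$, the increasing map from $\mathcal N(0,1)$ to $h\phi$ is 1-Lipschitz (Caffarelli, 2000).
- **(F3)** A $k\times N$ standard Gaussian matrix $Y$ with $N\ge k+2$ satisfies $\mathbb E(YY^\top)^{-1}=I_k/(N-k-1)$.
- **(F4)** Take $N\ge C_\epsilon D$ i.i.d. vectors in $\mathbb R^D$ with bounded subgaussian norm. With probability at least $1-2e^{-c_\epsilon N}$, their empirical second moment is within $\epsilon$ of its mean in operator norm, and every halfspace has empirical measure within $\epsilon$ of its probability (Vershynin, 2018, Chapters 4 and 8).
- **(F5)** For $U$ uniform on the unit sphere of $\mathbb R^d$, we have $\mathbb P(|U_1|\ge t)\le2e^{-dt^2/2}$.

**Proof of Proposition 3.1.** Call the right side $\mathcal B$. The posterior mean of $\Pi\theta$ has risk $\mathcal B$ for every $\beta^*$, so $R^*\le\mathcal B$.

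Conversely, draw $\Sigma_1^{1/2}\beta^*$ uniformly from the ball $B_R$ of radius $R$, and let $y=\Sigma_1^{1/2}\hat\beta^{\rm pre}$. For $L<R$, the density of $(y,\theta)$ is at least $|B_R|^{-1}\mathbf 1\{\|y\|\le R-L,\ \|\theta\|\le L\}$ times the $\mathcal N(0,V)$ density. The pre-training residuals are independent of this pair. Once they and $y$ are fixed, any estimator is a function of the reduced data.

Projecting $\hat\theta$ onto $B_L$ does not increase the loss when $\|\theta\|\le L$, and leaves a loss of at most $4\|\theta\|^2$ otherwise. Hence
$$
R^*\ge(1-L/R)^d\big(\mathcal B-4\mathbb E[\|\theta\|^2;\|\theta\|>L]\big).
$$
Let $R\to\infty$ and then $L\to\infty$. ∎

The same proof applies in Section 5, with $\mathcal B$ replaced by its infimum over strategies.

## B The Barrier Method

### B.1 Proof of Theorem 4.1

Let $w$ be a smooth bounded vector field with bounded derivatives and support in $K$. Write $\nabla w$ for its Jacobian and put $Z=(\theta-\mu)^\top\Lambda w-\operatorname{div}w$. Gaussian integration by parts gives
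$$
\mathbb E[\psi Z]=\mathbb E[w^\top\nabla\psi],\qquad
\mathbb EZ^2=\mathbb E\big[w^\top\Lambda w+\operatorname{tr}((\nabla w)^2)\big].
$$
These identities hold under the conditioned law because $w$ vanishes outside $K$. Fix $a\neq0$ and take $\psi=a^\top(\theta-\mathbb E\theta)$. By the Cauchy–Schwarz inequality,
$$
(\mathbb E\,a^\top w)^2\le\operatorname{Var}(a^\top\theta)\ \mathbb E\big[w^\top\Lambda w+\operatorname{tr}((\nabla w)^2)\big]. \tag{2}
$$

On $K$, define
$$
v=H^{-1}a,\qquad y_i=2x_i/q_i,\qquad u_i=y_i^\top v,\qquad P_{ij}=y_i^\top H^{-1}y_j.
$$
Since $H=\Lambda+\sum_iy_iy_i^\top$, we have $0\preceq P\preceq I$. The derivative of $H$ in direction $h$ is $-\sum_i(y_i^\top h)y_iy_i^\top$, so $\nabla v=H^{-1}\sum_iu_iy_iy_i^\top$. Therefore
$$
\operatorname{tr}((\nabla v)^2)=\sum_{i,j}u_iu_jP_{ij}^2\le\sum_iu_i^2(P^2)_{ii}\le\sum_iu_i^2,
$$
and so
$$
v^\top\Lambda v+\operatorname{tr}((\nabla v)^2)\le v^\top Hv=a^\top v\le a^\top\Lambda^{-1}a. \tag{3}
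$$
The bound on $v^\top Hv$ also shows that $v$ and all $u_i$ are bounded.

It remains to cut off $v$ near the boundary. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\chi_\epsilon=\prod_i\chi(q_i/\epsilon)$ and $w=\chi_\epsilon v$. Then
$$
\operatorname{tr}((\nabla w)^2)=\chi_\epsilon^2\operatorname{tr}((\nabla v)^2)+2\chi_\epsilon\nabla\chi_\epsilon^\top(\nabla v)v+(v^\top\nabla\chi_\epsilon)^2.
$$
Here $\nabla\chi_\epsilon=\sum_ic_iy_i$ with $|c_i|\le C\mathbf 1\{q_i\le2\epsilon\}$. Both $y_i^\top v=u_i$ and $y_i^\top(\nabla v)v=\sum_jP_{ij}u_j^2$ are bounded. The last two terms therefore tend to zero boundedly as $\epsilon\to0$.

In the limit, (2) and (3) give $(\mathbb E\,a^\top v)^2\le\operatorname{Var}(a^\top\theta)\,\mathbb E\,a^\top v$. ∎

### B.2 Undetectable Moves of the Hyperplanes

Let $\mathcal D$ be a random design, independent of $\theta$, that determines finitely many triples $(x_i,b_i,e_i)$ with $x_i\ne0$. For $\lambda\ge\|V^{-1}\|$, let $W$ be $\theta$ plus independent $\mathcal N(0,I_d/\lambda)$ noise. Put $L_t=(\operatorname{sign}(x_i^\top\theta-b_i-te_i))_i$, and let $P_t$ be the law of $(\mathcal D,W,L_t)$. With an independent $T\sim\mathcal N(0,1)$, define
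$$
Q=\min_{f\in\mathbb R^d}\left\{\lambda\|f\|^2+\sum_i\frac{(x_i^\top f-e_i)^2}{(x_i^\top\theta-b_i-Te_i)^2}\right\}.
$$

**Lemma B.1.** *For each $\eta\in(0,1)$ there is $\epsilon_\eta>0$, depending only on $\eta$, such that $\mathbb E\min(1,Q)\le\epsilon_\eta$ implies $\mathrm{TV}(P_0,P_1)\le\eta$.*

*Proof.* Write $\epsilon=\epsilon_\eta$ and $O=(\mathcal D,W,L_T)$. Given $O$, the pair $(\theta,T)$ is a Gaussian with precision $\operatorname{diag}(V^{-1}+\lambda I,1)$ restricted to a polyhedron. For the corresponding matrix $H$,
$$
(H^{-1})_{d+1,d+1}=\frac1{\min_f(f,1)^\top H(f,1)}\ge\frac1{1+4Q}.
$$
Theorem 4.1 yields $\mathbb E\operatorname{Var}(T\mid O)\ge1-4\epsilon$, and hence $\mathbb E(\mathbb E[T\mid O])^2\le4\epsilon$.

When $L_T=\ell$, the posterior density of $T$ is $h\phi$, where
$$
h(t)=\frac{\mathbb P(L_t=\ell\mid\mathcal D,W)}{\mathbb P(L_T=\ell\mid\mathcal D,W)}
$$
is log-concave by (F1). By (F2), this is the law of $F(Z)$ with $Z$ standard normal and $0\le F'\le1$. Given $O$, two uses of the Gaussian Poincaré inequality show that
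$$
\operatorname{Var}(F(Z)-Z)\le\mathbb E(1-F')^2\le1-\mathbb E(F')^2\le1-\operatorname{Var}(T\mid O).
$$
Averaging over $O$ gives $\mathbb E(F(Z)-Z)^2\le8\epsilon$.

With probability at least $1-\sqrt\epsilon$, the conditional mean of $(F(Z)-Z)^2$ is thus at most $8\sqrt\epsilon$. For small $\epsilon$, the posterior masses of $[-1,0]$ and $[1,2]$ are then at least $1-\eta/2$ times their Gaussian masses. So $h\ge1-\eta/2$ somewhere in each interval, and log-concavity gives $\min(h(0),h(1))\ge1-\eta/2$. Finally,
$$
1-\mathrm{TV}(P_0,P_1)\ge\mathbb E\min(h(0),h(1))\ge(1-\sqrt\epsilon)(1-\eta/2)\ge1-\eta. \qquad∎
$$

### B.3 Cancelling the Nearest Hyperplanes

Let $\xi\sim\mathcal N(0,\varsigma^2)$, $\delta'>0$ and $\rho=\big||\xi|-\delta'\big|$. With $B=C/\max(\varsigma,\delta')$, for all $t>0$,
$$
\mathbb E\big[1+\xi^2/\varsigma^2;\ \rho\le t\big]\le Bt,\qquad
\mathbb E\big[(1+\xi^2/\varsigma^2)\rho^{-2};\ \rho>t\big]\le2B/t. \tag{4}
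$$
To see the first bound, note that the weighted density of $\xi$ is at most $C/\max(\varsigma,|\xi|)$ and that $\{\rho\le t\}$ has length at most $4t$. This gives $Ct/\varsigma$ always, and $Ct/\delta'$ when $t\le\delta'/2$. For larger $t$, the total mass is $2\le4t/\delta'$. The second bound follows by writing $\rho^{-2}=\int_\rho^\infty2u^{-3}du$.

**Lemma B.2.** *Fix $\theta\ne0$, $\sigma\in\mathbb R$, $\delta'>0$ and a unit vector $a$. Let $\xi_j=\sigma g_j-x_j^\top\theta$, $\varsigma^2=\sigma^2+\|\theta\|^2$ and $\rho_j=\big||\xi_j|-\delta'\big|$. Let $e_j$ be a fixed function of $(g_j,x_j^\top\theta,x_j^\top a)$ with $|e_j|\le\alpha(1+|g_j|+|x_j^\top a|)$. For $\gamma\in(0,1)$, with probability at least $1-\gamma$ there is $f\perp a$ such that*
$$
\lambda\|f\|^2+\sum_{j=1}^m\frac{(x_j^\top f-e_j)^2}{\rho_j^2}\le\frac{C\alpha^2}{\gamma^2}\Big(\lambda+\frac{m^2}{d\varsigma^2}\Big). \tag{5}
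$$

*Proof.* Gaussian conditioning gives $\mathbb E[e_j^2\mid\xi_j]\le9\alpha^2(1+\xi_j^2/\varsigma^2)$. Put $t=\gamma d/(16mB)$ and $J=\{j:\rho_j\le t\}$. By (4), $\mathbb P(|J|>d/8)\le\gamma/2$.

Condition on all $(\xi_j,e_j)$, with $|J|\le d/8$. The projections of the $x_j$ onto $\{\theta,a\}^\perp$ are still independent standard Gaussians. Let $f$ be the shortest vector in this subspace with $x_j^\top f=e_j$ for all $j\in J$. If $J$ is empty, then $f=0$. Otherwise $d\ge8$, so $d-3-|J|\ge d/2$. In both cases, (F3) bounds the conditional mean of $\|f\|^2$ by $(2/d)\sum_{j\in J}e_j^2$.

For $j\notin J$, the conditional mean of $(x_j^\top f-e_j)^2$ equals that of $\|f\|^2+e_j^2$. Distinct samples are independent. By (4), the left side of (5), restricted to $\{|J|\le d/8\}$, has expectation at most
$$
C\alpha^2\left\{\frac{mBt}d\Big(\lambda+\frac{mB}t\Big)+\frac{mB}t\right\}
\le\frac{C\alpha^2}\gamma\Big(\lambda+\frac{m^2}{d\varsigma^2}\Big).
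$$
Markov's inequality completes the proof. ∎

## C Proofs of the Lower Bounds

By Proposition 3.1, $R^*$ is the sum of the Bayes risks for $a^\top\theta$ over an orthonormal basis of the range of $\Pi$. Revealing more information can only lower these risks. Write $\sigma_\xi^2=\tilde\sigma^2+\|\theta\|^2$.

### C.1 Proof of Theorem 3.2(a)

Reveal on which side of each hyperplane $x_j^\top\theta=\tilde\sigma g_j\pm\delta$ the parameter lies. With $\rho_j=\big||\tilde\sigma g_j-x_j^\top\theta|-\delta\big|$, the matrix in Theorem 4.1 satisfies
$$
H\preceq CnI_d+8\sum_jx_jx_j^\top/\rho_j^2. \tag{6}
$$
For a unit vector $a$ and $f\perp a$, the Cauchy–Schwarz inequality gives $a^\top H^{-1}a\ge1/\big((a-f)^\top H(a-f)\big)$. Apply Lemma B.2 with $e_j=x_j^\top a$, $\lambda=n$ and $\gamma=1/2$. It follows that
$$
\mathbb E[a^\top H^{-1}a\mid\theta]\gtrsim\big(n+m^2/(d\sigma_\xi^2)\big)^{-1}.
$$
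By (1), $\sigma_\xi\ge c\tau$ with probability at least $1/2$. Theorem 4.1 gives the claim. ∎

### C.2 Proof of Theorem 3.2(b)

Let $\alpha^2=\tilde\sigma^2+\delta^2$, and let $c_1,c_2,c_3\in(0,1)$ be small constants. If $n\alpha^2\ge c_1$, part (a) suffices. Otherwise $\tau\le2r$, and we put
$$
\epsilon=\frac{c_2\sqrt d\,\tau}{m\alpha}\le\frac{c_2}{\sqrt d},\qquad
\zeta=\frac{c_3\epsilon}{\sqrt n},\qquad\lambda=\frac{10}{\zeta^2}.
$$
Choose $c_3$ first, so that $\lambda\ge\|V^{-1}\|$ and $\mathbb P(|a^\top\theta|\le8c_3/\sqrt n)\le1/10$ for all unit vectors $a$.

*The dilation is undetectable.* In Lemma B.1, take $\mathcal D=(x_j,g_j)_j$, offsets $b_{j\pm}=\tilde\sigma g_j\pm\delta$, and $e_{j\pm}=\epsilon b_{j\pm}$. Condition on $\theta$ and $T$, and suppose that $q=1+\epsilon T\ge1/2$. Use the notation of Lemma B.2 with $\sigma=q\tilde\sigma$ and $\delta'=q\delta$.

The nearer hyperplane of sample $j$ has slack $\rho_j$ and velocity $e_j=\epsilon(\tilde\sigma g_j-\delta\operatorname{sign}\xi_j)$. The farther one has slack $|\xi_j|+q\delta\ge\rho_j$, and its velocity differs by $2\epsilon\delta$. Hence $Q$ is at most three times the left side of (5), plus
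$$
8\epsilon^2\sum_j\frac{\delta^2}{(|\xi_j|+\delta/2)^2}.
$$
This last term has mean at most $C\epsilon^2m\delta/\varsigma$.

Fix $\gamma>0$. By (1), $\varsigma\ge c_\gamma\tau$ with probability at least $1-\gamma$. For small $c_2$, also $q\ge1/2$ with probability at least $1-\gamma$. Apply Lemma B.2 with $\epsilon\alpha$ in place of $\alpha$, and Markov's inequality to the last term. With probability at least $1-4\gamma$,
$$
Q\le C_\gamma\Big(\epsilon^2\alpha^2\lambda+\frac{\epsilon^2\alpha^2m^2}{d\tau^2}+\epsilon^2mp\Big)
\le C_\gamma\big(10c_1/c_3^2+2c_2^2\big),
$$
where we used $mp\ge d$. Choose $\gamma$ small, and then $c_1$ and $c_2$. Lemma B.1 gives $\mathrm{TV}(P_0,P_1)\le1/10$.

*An accurate estimator would detect it.* Let $\theta'=\theta/(1+\epsilon)$. The labels $L_1$ of $\theta$ are the labels $L_0$ of $\theta'$. The Kullback–Leibler divergence between the laws of $\theta$ and $\theta'$ is at most $d\epsilon^2\le c_2^2$, so we may assume that their total variation distance is at most $1/10$.

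Suppose that an estimator $\psi$ satisfies $\mathbb P(|\psi-a^\top\theta|>\zeta)\le1/10$. Regard it as a function of the design and labels, and let $E=\{|\psi-a^\top W|\le2\zeta\}$. Since $\mathbb P(|a^\top(W-\theta)|>\zeta)\le1/10$, we have $P_0(E)\ge8/10$. Under $P_1$, the inequalities
$$
|\psi-a^\top\theta'|\le\zeta,\qquad|a^\top(\theta-\theta')|>4\zeta,\qquad|a^\top(W-\theta)|\le\zeta
$$
fail with probabilities at most $2/10$, $1/10$ and $1/10$. Together they exclude $E$, so $P_1(E)\le4/10$. This is a contradiction.

Therefore $R^*\ge s\zeta^2/10\gtrsim sd\tau^2/(m^2n\alpha^2)\gtrsim\Psi$. ∎

### C.3 Proof of Theorem 3.2(c)

Let $v=c_0/(2n)$. Write $\theta=\theta_0+\theta_1$ with independent $\theta_0\sim\mathcal N(0,V-vI)$ and $\theta_1\sim\mathcal N(0,vI)$, and reveal $\theta_0$. Let $J$ be the accepted set. Write the posterior mean as $\hat\theta_J$, where each $\hat\theta_{J_0}$ is a function of $\theta_0$ and the design.

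Given $\theta$, the acceptance probability is at most $\delta/\sigma_\xi$. Fix a large constant $d_0$. If $mp/d$ is small enough, (1) and Markov's inequality give $\mathbb P(|J|>d/(2d_0))\le1/4$.

If $d\le d_0$, then $J$ is empty with probability at least $3/4$. Since $\hat\theta_\emptyset$ is independent of $\theta_1$, we get $\mathbb P(|a^\top(\hat\theta_J-\theta)|\le c/\sqrt n)\le1/2$ for every unit vector $a$, as required.

Now let $d>d_0$, and fix $J_0$ of size $k\le d/2$. By (1), all its samples are accepted with probability at most $\mathbb E(\delta/\sigma_\xi)^k\le(Cp)^k$. Given $\theta_0$ and the design, this event is independent of the component of $\theta_1$ orthogonal to $\{x_j:j\in J_0\}$. That component has dimension at least $d/2$. A Gaussian density bound and a sum over $J_0$ give
$$
\mathbb P\big(\|\hat\theta_J-\theta\|^2\le c_1dv,\ |J|\le d/2\big)\le e^{Cmp}(Cc_1)^{d/4}\le1/4
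$$
for a small constant $c_1$ independent of $d_0$.

Thus $N=\mathbb E[\operatorname{Cov}(\theta\mid\theta_0,\text{data})\mid\theta_0]$ satisfies $\mathbb E\operatorname{tr}N\ge c_1dv/2$. Moreover, $0\preceq N\preceq vI$, and $N$ is invariant under orthogonal maps fixing $u=\theta_0/\|\theta_0\|$. Its eigenvalue on $u^\perp$ is at least $(\operatorname{tr}N-v)/d$. Since $\mathbb E\|\Pi u\|^2\le Cs/d$,
$$
R^*\ge\frac sd(\mathbb E\operatorname{tr}N-v)-v\,\mathbb E\|\Pi u\|^2\ge sv\Big(\frac{c_1}2-\frac Cd\Big)\gtrsim\frac sn. \qquad∎
$$

### C.4 Proof of Theorem 3.4

In Lemma B.1, take $\mathcal D=(x_j,g_j)_j$, $b_{j\pm}=\pm\delta$, $e_{j\pm}=\tilde\sigma g_j$ and $\lambda=\|V^{-1}\|$. Then $P_1$ describes the actual experiment and $P_0$ describes generation without noise. By Lemma B.2 with $\sigma=T\tilde\sigma$, by (1), and since $m\ge d$,
$$
Q\le C_\gamma\tilde\sigma^2\big(n+m^2/(dr^2)\big)\le2C_\gamma\nu^2
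$$
with probability at least $1-2\gamma$. For any $\eta'>0$, we therefore have $\mathrm{TV}(P_0,P_1)\le\eta'$ once $\nu$ is small.

Let $\psi$ be the posterior mean of $a^\top\theta$ in the actual experiment, viewed as a function of the design and the decisions. Under $P_0$, the map $(\theta,W)\mapsto(-\theta,-W)$ preserves the decisions, so $\mathbb E_0[\operatorname{sign}(\psi)\,a^\top W]=0$. Hence
$$
\mathbb E_1|\psi|=\mathbb E_1[\operatorname{sign}(\psi)\,a^\top W]\le2\sqrt{\eta'\,\mathbb E(a^\top W)^2}\le C\sqrt{\eta'/n}.
$$
By Hölder's and Jensen's inequalities,
$$
\mathbb E_1\psi^2\le(\mathbb E_1|\psi|)^{2/3}(\mathbb E(a^\top\theta)^4)^{1/3}\le C\eta'^{1/3}/n.
$$
The Bayes risk in direction $a$ is $a^\top Va-\mathbb E_1\psi^2$. It is at least $(1-\eta)a^\top Va$ for small $\eta'$. ∎

## D Proofs of the Upper Bounds

### D.1 The Estimators

Put $z_j=(x_j,g_j)$, $w=(-\theta,\tilde\sigma)/\sigma_\xi$ and $\kappa=\delta/\sigma_\xi$. Then $w$ is a unit vector and $\mathbb I_j=\mathbf 1\{|z_j^\top w|\le\kappa\}$. Let $\pi(t)=2\Phi(t)-1$. Use three disjoint batches of size $\lfloor m/3\rfloor$.

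1. Let $a$ be a unit eigenvector for the smallest eigenvalue of $\sum\mathbb I_jz_jz_j^\top$ over the first batch.
2. Maximize $a^\top b$ subject to $|z_j^\top b|\le1$ for the accepted samples of the second batch. Let $\hat b$ be the maximizer of least norm. Put $\hat w=\hat b/\|\hat b\|$ and $\kappa_0=1/\|\hat b\|$.
3. Let $\bar D$ be the average of $D_j=\mathbb I_j-\mathbf 1\{|z_j^\top\hat w|\le\kappa_0\}$ over the third batch. Let $\hat\kappa\in[\kappa_0/2,2\kappa_0]$ minimize $|\pi(\hat\kappa)-\pi(\kappa_0)-\bar D|$.

Define
$$
\hat\theta^{(1)}=-\tilde\sigma\,\frac{\hat w_{1:d}}{\hat w_{d+1}},\qquad
\hat\theta^{(2)}=-\operatorname{sign}(\hat w_{d+1})\,\frac\delta{\hat\kappa}\,\hat w_{1:d}.
$$
Neither depends on the sign of $a$. If a step is undefined, both are set to zero.

### D.2 Estimating the Slab

**Lemma D.1.** *Fix $\bar\kappa\ge1$, $k\ge d$, and $\theta$ with $\kappa\le\bar\kappa$ and $m\kappa\ge Ck$. Constants may depend on $\bar\kappa$. There is an event $G$ of probability at least $1-e^{-10k}$ on which, up to sign, $\hat w=w\cos\varphi+U\sin\varphi$ with $0\le\tan\varphi\le Ck/m$, and $\hat\kappa\asymp\kappa$. Moreover,*
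$$
\mathbb E[\tan^2\varphi;G]\lesssim d^2/m^2,\qquad\mathbb E[(\hat\kappa-\kappa)^2;G]\lesssim d/m^2.
$$
*Given $G$, $\varphi$ and $\hat\kappa$, the vector $U$ is uniform on the unit sphere of $w^\perp$.*

*Proof.* *First batch.* An accepted $z_j$ has a truncated normal component along $w$ and an independent standard Gaussian component in $w^\perp$. It is subgaussian, with second moment $I-c_\kappa ww^\top$ and $c_\kappa\ge c$. Except with probability $e^{-cm\kappa}$, there are at least $cm\kappa$ accepted samples. By (F4), their empirical second moment is then within any prescribed small constant of its mean, except with probability $2e^{-cm\kappa}$. On the resulting event $G_1$, the spectral gap gives $\tan\angle(a,w)\le1/(8\bar\kappa)$ for a suitable sign of $a$.

*Second batch.* Let $t_j=|z_j^\top w|$ and $y_j=\operatorname{sign}(z_j^\top w)(I-ww^\top)z_j$. The $y_j$ are standard Gaussian in $w^\perp$ and independent of the $t_j$. Let $\ell$ be the least number such that every $u\in w^\perp$ has an index $j$ in this batch with
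$$
\kappa-\ell\le t_j\le\kappa,\qquad y_j^\top u\ge\|u\|/4. \tag{7}
$$
Each such halfspace has Gaussian measure above $0.4$. The binomial tail bound and (F4) give $\mathbb P(\ell>t)\le3e^{-cmt}$ for $Cd/m\le t\le\kappa/2$.

Let $G=G_1\cap\{\ell\le Ck/m\}$. It has the required probability, and $\mathbb E[\ell^2;G]\lesssim d^2/m^2$. On $G$, the sample condition makes $\ell/\kappa$ smaller than any prescribed constant.

The vector $w/\kappa$ is feasible. Consider a feasible $b=w/\kappa+\gamma w+h$, with $h\perp w$, whose objective value is at least as large. The bound on the angle of $a$ implies $\kappa\gamma\ge-\|h\|/8$. Take $j$ from (7) with $u=h$. Its constraint implies
$$
\gamma t_j+\|h\|/4\le\ell/\kappa.
$$
Hence $\|h\|\le8\ell/\kappa$ and $|\kappa\gamma|\le2\ell/\kappa$. In particular, the maximum is attained. Since $\kappa\hat b=(1+\kappa\gamma)w+\kappa h$, we obtain $\tan\varphi\le16\ell$ and $|\kappa_0-\kappa|\le C\ell$.

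*Third batch.* Condition on the first two batches. Then $\mathbb ED_j=\pi(\kappa)-\pi(\kappa_0)$. Given $z_j^\top U$, the two indicators in $D_j$ describe intervals for $z_j^\top w$ whose endpoints differ by at most $C\ell(1+|z_j^\top U|)$. Thus $\mathbb P(D_j\ne0)\le C\ell$ and $\operatorname{Var}(\bar D)\le C\ell/m$.

Since $\kappa\in[\kappa_0/2,2\kappa_0]$ and $\pi'\ge c$ on this interval,
$$
\mathbb E[(\hat\kappa-\kappa)^2;G]\lesssim\mathbb E[\ell;G]/m\lesssim d/m^2.
$$

Finally, an orthogonal map fixing $w$ preserves the law of the data and the values of $\mathbf 1_G,\varphi,\hat\kappa$, and it acts on $\hat w$ in the same way as on the $z_j$. Hence $U$ is conditionally uniform. If $\varphi=0$, we draw $U$ independently. ∎

### D.3 Proof of Theorem 3.3

The lower bound is Theorem 3.2(b), and the estimator zero has risk of order $s/n$. It remains to attain the second expression in $\Psi$.

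Let $k=d+\log m$, and project $\Pi\hat\theta^{(1)}$ onto the centered ball of squared radius $Ck/n$ from (1). If $\theta$ lies in this ball, the projection does not increase the loss. For such $\theta$, we have $\kappa\le A$ and $m\kappa\gtrsim mp\sqrt{d/k}$. Since $k^{3/2}/\sqrt d\le k^2/d\le2(d+\log^2m)$, Lemma D.1 applies.

On $G$, we have $w_{d+1}=\tilde\sigma/\sigma_\xi\ge\kappa/A\ge2\tan\varphi$, and
$$
\hat\theta^{(1)}-\theta=-\frac{\tan\varphi\,(\tilde\sigma U_{1:d}+U_{d+1}\theta)}{w_{d+1}+U_{d+1}\tan\varphi}.
$$
Since $\mathbb EUU^\top\preceq I/d$, it follows that, given $\theta$,
$$
\mathbb E\big[\|\Pi(\hat\theta^{(1)}-\theta)\|^2;G\big]\lesssim\frac{d\sigma_\xi^2}{m^2}\Big(s+\frac{\|\Pi\theta\|^2}{\tilde\sigma^2}\Big),\qquad
\|\hat\theta^{(1)}-\theta\|\mathbf 1_G\lesssim\frac{k\sigma_\xi^2}{m\tilde\sigma}. \tag{8}
$$
Gaussian moment bounds give $\mathbb E\sigma_\xi^2\lesssim\tau^2$ and $\mathbb E[\sigma_\xi^2\|\Pi\theta\|^2]\lesssim\tau^2s/n$. As $\tilde\sigma^2\asymp\tilde\sigma^2+\delta^2$, averaging (8) gives the required rate.

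The excluded events have probability at most $2e^{-10k}$. By the Cauchy–Schwarz inequality, they contribute at most
$$
C(k/n)e^{-5k}\le Ce^{-4k}/n. \tag{9}
$$
This is at most $C/(nm^4)\lesssim sd\tau^2/m^2$. ∎

### D.4 Proof of Theorem 3.5

The lower bound is Theorem 3.2(b). For the upper bound, take $k=d$ and project $\Pi\hat\theta^{(2)}$ as above. By (1), $cr\le\|\theta\|\le Cr$ except with probability $2e^{-10d}$. For such $\theta$, we have $\sigma_\xi\asymp\tau\asymp r$, and Lemma D.1 applies. As in (9), the excluded events contribute at most $Ce^{-4d}/n$.

On $G$, orient $\hat w$ as in Lemma D.1 and put
$$
\theta^\circ=-\frac\delta{\hat\kappa}\hat w_{1:d}=\frac\kappa{\hat\kappa}\big(\theta\cos\varphi-\sigma_\xi U_{1:d}\sin\varphi\big).
$$
The lemma shows that, given $\theta$,
$$
\mathbb E\big[\|\Pi(\theta^\circ-\theta)\|^2;G\big]\lesssim\frac d{m^2}\big\{s\sigma_\xi^2+\|\Pi\theta\|^2(d+\kappa^{-2})\big\}.
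$$
Its average is at most $C(sd\tau^2/m^2)(1+1/(n\delta^2))$. This is of order $\Psi$ because $mp\ge d$ and $p\le A$.

We have $\hat\theta^{(2)}=\theta^\circ$ unless $|U_{d+1}|\tan\varphi\ge\tilde\sigma/\sigma_\xi$. By (F5), the conditional probability of this exception is at most
$$
2\exp\big(-cm^2\tilde\sigma^2/(dr^2)\big)=2e^{-c\nu^2}.
$$
A wrong sign gives a loss of at most $2\|\Pi(\theta^\circ-\theta)\|^2+8\|\Pi\theta\|^2$, which proves the upper bound. The last assertion of the theorem follows from $\Psi\ge(s/n)\min(1,d^2/m^2)$. ∎

## E Proofs for Iterative Full Fine-Tuning

### E.1 Proof of Theorem 5.1

If $\sigma_*\ge r$, apply Theorem 3.3 to one generation with $\tilde\sigma=\sigma_*$. Otherwise, let $m=\lfloor M/2\rfloor$ and $k=d+\log m$.

Run a first generation of size $m$ with $\tilde\sigma=r$, and let $\bar\theta$ be the resulting estimator $\hat\theta^{(1)}$. By (1), (8) and the sample condition, with probability at least $1-2e^{-10k}$,
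$$
\|\bar\theta-\theta\|\le Ck^2r/(dm)\le\delta.
$$

Run a second generation from $\hat\beta^{\rm pre}+\Sigma_1^{-1/2}\bar\theta$ with $\tilde\sigma=\sigma_*$. This is the same experiment with parameter $\theta-\bar\theta$. On the preceding event, it has $\sigma_\xi^2\le2\sigma_*^2$, $\kappa\le1$ and $m\kappa\ge Ck$. By (8), its estimation error contributes at most $Cd^2\sigma_*^2/m^2$.

Add the two estimates and project onto the ball of squared radius $Ck/n$. By (9), the excluded events contribute at most $C/(nM^4)$, which is absorbed because $\delta\geq r/M$. Finally, $\sigma_*<r$ and $M\ge d$ imply $d^2\sigma_*^2/M^2\le d/n$. ∎

### E.2 Proof of Theorem 5.2

Fix a strategy in the reduced experiment. At the end, reveal the side of every rejection. Given the covariates, the noises and the strategy's internal randomness, the parameters that produce the observed transcript form a polyhedron, up to a null set. Each call contributes two hyperplanes. The posterior is the prior restricted to this polyhedron, so Theorem 4.1 and (6) apply, with $\rho_j=\big||\xi_j|-\delta\big|$ and $\xi_j=\tilde y_j-\tilde x_j^\top\beta^*$.

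Given $\theta$ and the past, $(x_j,\xi_j)$ is centered Gaussian, and $\xi_j$ has a variance $\varsigma_j^2\ge\sigma_0^2$ that is almost surely positive. Also $\mathbb E[\|x_j\|^2\mid\xi_j]\le d(1+\xi_j^2/\varsigma_j^2)$. Hence (4) holds conditionally with $B=C/\sigma_*$.

Put $t=d/(8MB)$ and $J=\{j:\rho_j\le t\}$. Then
$$
\mathbb E|J|\le d/8,\qquad\mathbb E\sum_{j\notin J}\|x_j\|^2/\rho_j^2\le16M^2B^2.
$$
With probability at least $1/2$, both quantities are at most four times these bounds. On this event, the orthogonal complement of $\{x_j:j\in J\}$ has an orthonormal basis $a_1,\dots,a_k$ with $k\ge d/2$. By (6) and the Cauchy–Schwarz inequality,
$$
\operatorname{tr}H^{-1}\ge\sum_{i=1}^k\frac1{a_i^\top Ha_i}\ge\frac{k^2}{\sum_ia_i^\top Ha_i}\gtrsim\frac{d^2}{nd+M^2/\sigma_*^2}.
$$
Taking expectations and applying Theorem 4.1 proves the bound. ∎
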